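# Generalized subdifferentials of m-accretive type and Hilbert summands in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Generalized subdifferential; m-accretive operator; Evolution variational inequality; Hilbert summand; Second order difference inclusion

**Abstract.** We determine the proper, convex and lower semicontinuous functions on a smooth reflexive Banach space whose generalized subdifferential, defined through the duality mapping, is m-accretive. The answer rests on a splitting theorem valid in every real Banach space. If a lower semicontinuous function whose domain has convex closure generates a gradient flow in the sense of evolution variational inequalities, then the flow moves only along a Hilbert $\ell_2$-summand of the closed subspace parallel to the domain. We apply the results to $L_p$ spaces and to the solvability of a second order difference inclusion.

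## 1. Introduction

Let $A$ be an accretive operator in a real Banach space $X$, and let $c_i,\theta_i>0$. Solutions of

$$
\begin{cases}u_{i+1}-(1+\theta_i)u_i+\theta_iu_{i-1}\in c_iAu_i+f_i, & i\ge1,\\ u_0=x,\quad \sup_i\|u_i\|<\infty,\end{cases}\tag{1.1}
$$

have served to approximate zeros of $A$ since the work of Morosanu [13] in Hilbert spaces. For Banach spaces, see [16,17,11,10,12].

Djafari Rouhani, Jamshidnezhad and Saeidi [10, Section 5] used (1.1) to minimize a convex function $\psi$ on a smooth Banach space with duality mapping $J$. Their operator is the generalized subdifferential of Saeidi and Kim [19],

$$
S_\psi(x)=\{z\in X:\ \psi(x)-\psi(y)\le (z,J(x-y))\ \text{ for all } y\in D(\psi)\}.\tag{1.2}
$$

It is accretive, its zeros are the minimum points of $\psi$, and it equals $\partial\psi$ in a Hilbert space. The minimization results of [10] assume that (1.1) has a solution, or that $S_\psi$ is m-accretive. In a Hilbert space, m-accretivity holds for every proper, convex and lower semicontinuous $\psi$. For which functions does it hold in a given Banach space?

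This question does not seem to have been considered. For the indicator function of a closed convex set, it asks whether the set is a sunny nonexpansive retract, a property studied by Bruck [5,6]. For general $\psi$, the closest work concerns the evolution variational inequality (EVI) of Ambrosio, Gigli and Savaré [2], which the semigroup generated by $-S_\psi$ satisfies. It is understood that EVI flows need some Riemannian structure [14]. Ohta and Sturm [15] showed that gradient flows of convex functions on normed spaces need not be contractive. Von Renesse and Tölle [18, Theorem 3.6] proved that a Banach space is a Hilbert space if it carries a functional whose EVI curves satisfy an additional hypothesis, together with a symmetry or smoothness condition. An affine function for which the EVI fails with every modulus appears in [21, Proposition 8.9]. These results give obstructions, but they do not describe the functions that have an EVI flow on a given space.

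In this paper we prove a splitting theorem that needs no assumption on the norm. Let $\psi$ be proper and lower semicontinuous, and suppose that $C=\overline{D(\psi)}$ is convex. Write the closed span $Y$ of $C-C$ as $H\oplus_2Z$, where $H$ is its largest Hilbert $\ell_2$-summand. We show that an EVI flow of $\psi$, of any modulus, moves only in directions belonging to $H$, and that on $C$ the function $\psi$ depends only on the $H$-component (Theorem 4.3). This classifies the densely defined lower semicontinuous functions with an EVI flow on an arbitrary Banach space (Corollary 4.4).

We then answer the question above (Theorem 5.2). Let $X$ be smooth and reflexive, and let $\psi$ be convex and lower semicontinuous with $0\in D(\psi)$. Then $S_\psi$ is m-accretive if and only if $Y$ is the range of a contractive linear projection and

$$
\psi(h+\zeta)=\varphi(h)+I_K(\zeta),\qquad h\in H,\ \zeta\in Z,
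$$

where $\varphi$ is convex and $K$ is a sunny nonexpansive retract of $Z$. In $L_p$, $1<p<\infty$, $p\ne2$, this leaves only functions whose domain lies on a line and, up to additive constants, indicators of sunny nonexpansive retracts. Suppose in addition that $\psi$ attains its minimum and

$$
\sum_{i=1}^\infty\theta_1\theta_2\cdots\theta_i=\infty.\tag{1.3}
$$

Then the same conditions are equivalent to the solvability of (1.1), with $A=S_\psi$ and $f_i=0$, for every $x\in X$ (Theorem 5.7).

If $\psi$ is differentiable at $x$ and $z\in S_\psi(x)$, then $(z,J(\cdot))$ is linear, which forces $z$ into a Hilbert summand. This observation does not reach general $\psi$, whose domain may have empty interior and whose trajectories may consist entirely of singular points. We use instead the directional derivative of $\psi$ at a point of a trajectory. Its homogeneity turns the EVI into an equality along a line, which we exploit far out on that line. This last step is reminiscent of the use of Busemann functions in the splitting theorem of Cheeger and Gromoll [7].

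## 2. Preliminaries

Throughout, $X$ is a real Banach space, $(\cdot,\cdot)$ is its pairing with $X^*$, and

$$N(x)=\tfrac12\|x\|^2 .$$

The duality mapping $J$ is the subdifferential of $N$. The space is smooth when $J$ is single-valued, and then $J$ is the Gâteaux derivative of $N$. We write $D(\psi)=\{\psi<\infty\}$, and $I_K$ for the function equal to $0$ on $K$ and $+\infty$ elsewhere.

Let $X$ be smooth. An operator $A$ is accretive if $(y_1-y_2,J(x_1-x_2))\ge0$ whenever $y_i\in Ax_i$. It is m-accretive if also $R(I+\lambda A)=X$ for some, equivalently every, $\lambda>0$. Its resolvents $J_\lambda=(I+\lambda A)^{-1}$ are then nonexpansive [3]. A nonempty closed convex set $K$ is a sunny nonexpansive retract of $X$ if and only if there is a map $Q:X\to K$ with

$$
(x-Qx,J(Qx-y))\ge0,\qquad x\in X,\ y\in K;\tag{2.1}
$$

see [5]. By (1.2), this says exactly that $S_{I_K}$ is m-accretive.

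Now let $X$ be arbitrary. We say that $k$ and $z$ form a *Euclidean pair* if $s\mapsto N(k+sz)-s^2N(z)$ is affine on $\mathbb R$. This means that the norm on the span of $k$ and $z$ comes from an inner product. The property is preserved by limits and by scalar multiples of either vector. If the slope of the affine function is $\beta$, homogeneity gives $N(z+rk)=N(z)+r\beta+r^2N(k)$, so $\beta=(k,z^*)$ for every $z^*\in J(z)$. Thus a Euclidean pair satisfies

$$
N(k+sz)=N(k)+s(k,z^*)+s^2N(z),\qquad s\in\mathbb R,\ z^*\in J(z).\tag{2.2}
$$

Let $H(X)$ be the set of $z$ that form a Euclidean pair with every $k\in X$. These are the $L^2$-summand vectors of [1]. The next lemma is known; we include a proof.

**Lemma 2.1.** *$H=H(X)$ is a closed subspace of $X$ and a Hilbert space. There is a closed subspace $Z$ with $X=H\oplus_2Z$, that is, $X=H\oplus Z$ and $N(h+\zeta)=N(h)+N(\zeta)$ for $h\in H$, $\zeta\in Z$.*

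**Proof.** For $z\in H$, (2.2) shows that $J(z)$ consists of one functional $z^*$. If $z,w\in H$, repeated use of (2.2) gives

$$N(k+s(z+w))=N(k)+s(k,z^*+w^*)+s^2N(z+w).$$

Hence $H$ is a closed subspace and $z\mapsto z^*$ is linear. The parallelogram law holds in $H$, and the inner product is $\langle z,w\rangle=(z,w^*)$. For $k\in X$, the Riesz theorem gives a unique $Pk\in H$ with $(k-Pk,z^*)=0$ for all $z\in H$. Then $P$ is a bounded linear projection, and $Z=\ker P$ has the required property by (2.2). □

Clearly $H(X)$ contains every Hilbert $\ell_2$-summand of $X$. We keep the notation $P$ and $\langle\cdot,\cdot\rangle$. If $X$ is smooth, differentiation gives

$$
(h+\zeta,J(h'+\zeta'))=\langle h,h'\rangle+(\zeta,J\zeta'),\qquad h,h'\in H,\ \zeta,\zeta'\in Z.\tag{2.3}
$$

**Example 2.2.** Let $X=L_p(\nu)$ with $1\le p\le\infty$, $p\neq2$ and $\dim X\ge2$. A nonzero $z$ either is a sum of two disjointly supported nonzero functions, or is supported on an atom and is disjoint from some nonzero function. In both cases $z$ lies in an isometric copy of the non-Euclidean plane $\ell_p^2$. So $H(X)=\{0\}$.

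Let $\psi:X\to(-\infty,\infty]$ be proper and lower semicontinuous, let $C=\overline{D(\psi)}$, and let $\omega\ge0$. Consider a semigroup $(T_t)_{t\ge0}$ on $C$ with $T_0=I$ and with trajectories $u(t)=T_tx$ continuous on $[0,\infty)$. It is an *EVI flow of $\psi$ of type $\omega$* if every trajectory lies in $D(\psi)$ for $t>0$ and

$$
\frac{d^+}{dt}N(u(t)-y)\le\omega N(u(t)-y)+\psi(y)-\psi(u(t)),\qquad t>0,\ y\in D(\psi).
$$

Here $d^+/dt$ is the upper right derivative. This is the condition $\mathrm{EVI}_{-\omega}$ of [2,14]. Flows of positive modulus are included, since they are of type $0$. Put $e(t)=\int_0^te^{\omega r}dr$, so that $e^{\omega t}-1=\omega e(t)$.

**Lemma 2.3.** (See [14, Section 3.1 and Theorem 3.5].) *A semigroup as above is an EVI flow of $\psi$ of type $\omega$ if and only if*

$$
N(T_tx-y)\le e^{\omega t}N(x-y)+e(t)\big(\psi(y)-\psi(T_tx)\big)\tag{2.4}
$$

*for all $t>0$, $x\in C$ and $y\in D(\psi)$. In that case $T_t$ is $e^{\omega t}$-Lipschitz. For each trajectory $u$, both $u$ and $\psi\circ u$ are locally Lipschitz on $(0,\infty)$, and for $0<s<t$ and $y\in D(\psi)$,*

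$$
N(u(t)-y)-N(u(s)-y)\le\int_s^t\big[\omega N(u(r)-y)+\psi(y)-\psi(u(r))\big]dr.\tag{2.5}
$$

The following is a special case of a result of Daneri and Savaré [9].

**Lemma 2.4.** *If $C$ is convex and $\psi$ has an EVI flow of type $\omega$, then for $x_0,x_1\in D(\psi)$ and $0\le\vartheta\le1$,*

$$
\psi((1-\vartheta)x_0+\vartheta x_1)\le(1-\vartheta)\psi(x_0)+\vartheta\psi(x_1)+\omega\vartheta(1-\vartheta)N(x_0-x_1).\tag{2.6}
$$

**Proof.** For every $q$, the triangle inequality gives

$$(1-\vartheta)N(q-x_0)+\vartheta N(q-x_1)\ge\vartheta(1-\vartheta)N(x_0-x_1),$$

with equality at $q=x:=(1-\vartheta)x_0+\vartheta x_1$. Averaging (2.4) for $y=x_0$ and $y=x_1$ with weights $1-\vartheta$ and $\vartheta$ therefore bounds $\psi(T_tx)$ by the right side of (2.6). Let $t\to0$. □

We also need an existence theorem, which we use only in Hilbert spaces.

**Lemma 2.5.** ([11, Theorem 4.4]) *Let $X$ be uniformly convex and uniformly smooth, let $A$ be m-accretive with a zero, and assume (1.3). Then (1.1) with $f_i=0$ has a unique solution for each $x\in X$.*

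The hypothesis in [11] is $\sum_k1/\gamma_k=\infty$, where $\gamma_k=\sum_{i=1}^k(\theta_i\cdots\theta_k)^{-1}$. It is equivalent to (1.3), because $1+1/\gamma_k=s_{k+1}/s_k$ for $s_k=1+\sum_{i=1}^{k-1}\theta_1\cdots\theta_i$.

## 3. The sublinear case

The next lemma is the main step. Its hypothesis (3) is an approximate form of (2.4) that survives passage to directional derivatives without any compactness.

**Lemma 3.1.** *Let $\sigma:X\to(-\infty,\infty]$ be sublinear with $\sigma(0)=0$, and let $z\in X$. Assume:*

1. *$\sigma(k+sz)=\sigma(k)+s\|z\|^2$ for all $k\in X$ and $s\in\mathbb R$;*
2. *$N(k+sz)-N(k)\le s\sigma(k)+s^2N(z)$ for all $k\in X$ and $s>0$;*
3. *for all $w\in D(\sigma)$, $\tau,\eta>0$ and finite $F\subseteq D(\sigma)$, there is $w'\in D(\sigma)$ with*
$$N(w'-y)-N(w-y)\le\tau(\sigma(y)-\sigma(w'))+\eta,\qquad y\in F.$$

*Then every $k\in D(\sigma)$ forms a Euclidean pair with $z$.*

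**Proof.** We may assume $z\ne0$. Dividing both $\sigma$ and $z$ by $\|z\|$, we may assume $\|z\|=1$. For an interval $L=[a,b]$ with $a<b$, put

$$\Delta_L(w)=\frac{N(w+bz)-N(w+az)}{b-a}-\frac{a+b}2 .$$

This is the slope over $L$ of $s\mapsto N(w+sz)-s^2/2$. We have

$$
-a-\|w+az\|\le\Delta_L(w)\le\sigma(w).\tag{3.1}
$$

The left inequality follows from $N(w+bz)\ge\frac12(\|w+az\|-(b-a))^2$. The right one follows from (2) at the point $w+az$ with $s=b-a$, together with (1).

Fix $k\in D(\sigma)$ and intervals $L=[a,b]$ and $L'=[a',b']$, and put $\alpha=\Delta_{L'}(k)$. By symmetry, it suffices to prove that $\Delta_L(k)\ge\alpha$.

Let $\Sigma=\{a,b,a',b'\}$, $t>0$, $n\in\mathbb N$ and $\tau=t/n$. Starting from $w_0=k$, obtain $w_j$ from $w_{j-1}$ by (3), with $\eta=\tau^2$ and

$$F=\{-sz:s\in\Sigma\}\cup\{2w_{j-1}+sz:s\in\Sigma\}.$$

For $s\in\Sigma$, write $p=w_j+sz$ and $q=w_{j-1}+sz$. The two test points corresponding to $s$ give

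$$
\begin{aligned}N(p)-N(q)&\le-\tau\big(s+\sigma(w_j)\big)+\tau^2,\\ N(2q-p)-N(q)&\le\tau\big(2\sigma(w_{j-1})+s-\sigma(w_j)\big)+\tau^2 .\end{aligned}
$$

Since $N(p)+N(2q-p)\ge2N(q)$, it follows that

$$
-2\tau\big(\sigma(w_{j-1})-\sigma(w_j)\big)-\tau^2\le N(p)-N(q)+\tau\big(s+\sigma(w_j)\big)\le\tau^2 .
$$

Sum over $j=1,\dots,l$, where $l\le n$, and put $m_l=\sigma(k)-\sigma(w_l)+t$. For $s\in\Sigma$ we obtain

$$
t\tau-2\tau m_l\le N(w_l+sz)-N(k+sz)+l\tau s+\tau\sum_{j=1}^l\sigma(w_j)\le t\tau.\tag{3.2}
$$

In particular $m_l\ge0$. Let $\kappa=2/\min(b-a,b'-a')$. Comparing (3.2) at the endpoints of each interval yields

$$
|\Delta_M(w_l)-\Delta_M(k)+l\tau|\le\kappa\tau m_l,\qquad M\in\{L,L'\}.\tag{3.3}
$$

By (3.1) and (3.3) for $L'$, we have $\sigma(w_l)\ge\alpha-l\tau-\kappa\tau m_l$. Hence $m_l\le2(\sigma(k)-\alpha+2t)$ as soon as $\kappa\tau\le\frac12$. So, for fixed $t$ and uniformly in $l\le n$,

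$$
\sigma(w_l)\ge\alpha-l\tau-O(\tau),\qquad \Delta_L(w_n)=\Delta_L(k)-t+O(\tau).
$$

Inserting the first estimate in the right inequality of (3.2), with $l=n$ and $s=a$, we get

$$
\|w_n+az\|^2\le t^2-2t(a+\alpha)+\|k+az\|^2+O(\tau).
$$

Now apply the left inequality of (3.1) to $w_n$ and let $n\to\infty$:

$$
\Delta_L(k)+a\ge t-\big(t^2-2t(a+\alpha)+\|k+az\|^2\big)^{1/2}.
$$

As $t\to\infty$, the right side tends to $a+\alpha$. Thus $\Delta_L(k)\ge\alpha$. □

Lemma 3.1 concerns only the directions in the cone $D(\sigma)$. The following lemma will let us reach all directions in the linear span.

**Lemma 3.2.** *Let $v,d\in X$. If $\Phi(k)=N(k+d)-N(k)$ is affine on the convex hull of $\{v,-v,-d\}$, then $v$ and $d$ form a Euclidean pair.*

**Proof.** We have $\Phi(0)=N(d)$ and $\Phi(-d)=-N(d)$, and $\Phi(\pm v)=N(d)\pm c$ for some $c$. For $0\le a<1$ and $b=\pm(1-a)$, it follows that

$$\Phi(bv-ad)=(1-2a)N(d)+bc .$$

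Put $G(s)=N(v+sd)-sc-s^2N(d)$. By homogeneity,

$$\Phi(bv-ad)=b^2\Big[G\Big(\frac{1-a}b\Big)-G\Big(-\frac ab\Big)\Big]+(1-2a)N(d)+bc .$$

So the bracket vanishes. The choice $b=1-a$ gives $G=G(1)$ on $(-\infty,0]$, and the choice $b=a-1$ gives $G=G(-1)$ on $[0,\infty)$. Hence $G$ is constant. □

## 4. The general case

In Lemmas 4.1 and 4.2, $X$ is any Banach space, $C=\overline{D(\psi)}$ is convex, and $\psi$ has an EVI flow $(T_t)$ of type $\omega$. We fix a trajectory $u$ and put $f=\psi\circ u$. The first lemma removes any need for the Radon–Nikodým property.

**Lemma 4.1.** *The trajectory $u$ is differentiable in norm at almost every $t>0$.*

**Proof.** Let $f$ be differentiable at $t_0>0$. Put $\mu=-f'(t_0)$, $p=u(t_0)$ and $d_\tau=(u(t_0+\tau)-p)/\tau$. The vectors $d_\tau$ are bounded as $\tau\downarrow0$, and (2.5) with $y=p$ gives

$$N(d_\tau)\le\mu/2+o(1).$$

Let $0<r\le\tau$ and $y=p+rd_\tau$. In what follows, $o(1)$ tends to zero with $\tau$, uniformly in $r$. By (2.6) on the segment from $p$ to $u(t_0+\tau)$,

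$$\psi(y)\le f(t_0)-r\mu+r\,o(1).$$

Apply (2.5) on $[t_0,t_0+r]$ with this $y$, and divide by $r^2$. The result is

$$N(d_r-d_\tau)\le N(d_\tau)-\mu+\mu/2+o(1)\le o(1).$$

So $d_\tau$ converges as $\tau\downarrow0$.

Thus the right derivative $u'_+$ exists almost everywhere. It is strongly measurable and locally bounded. Applying linear functionals shows that $u(t)-u(s)=\int_s^tu'_+(r)\,dr$ for $0<s<t$. The Lebesgue differentiation theorem for Bochner integrals completes the proof. □

**Lemma 4.2.** *Let $u$ and $f$ be differentiable at $t_0>0$. Then $y-u(t_0)$ and $u'(t_0)$ form a Euclidean pair for every $y\in C$.*

**Proof.** Put $p=u(t_0)$, $z=-u'(t_0)$, $\mu=-f'(t_0)$ and

$$\psi_\varepsilon(k)=\frac{\psi(p+\varepsilon k)-\psi(p)}\varepsilon,\qquad\varepsilon>0 .$$

By (2.6), $\psi_\varepsilon(k)+\omega\varepsilon N(k)$ is nondecreasing in $\varepsilon$. So $\psi_0(k)=\lim_{\varepsilon\downarrow0}\psi_\varepsilon(k)$ exists in $[-\infty,\infty]$. Let $\sigma$ be the lower semicontinuous hull of $\psi_0$. Then

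$$
\sigma\le\psi_0\le\psi_\varepsilon+\omega\varepsilon N.\tag{4.1}
$$

We verify the hypotheses of Lemma 3.1.

If $\psi_0(k)<\infty$, apply (2.5) on $[t_0,t_0+\varepsilon s]$ with $y=p+\varepsilon k$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. This gives

$$
N(k+sz)-N(k)\le s\psi_0(k)+\mu s^2/2,\qquad s>0.\tag{4.2}
$$

The left side is continuous in $k$, so (4.2) also holds with $\sigma$ in place of $\psi_0$. Dividing by $s$ and letting $s\to0$, we find $\sigma(k)\ge(z,k^*)$ for $k^*\in J(k)$. In particular,

$$
\sigma(k)\ge-\|z\|\|k\|,\qquad\sigma(\pm z)\ge\pm\|z\|^2.\tag{4.3}
$$

The function $\psi_0$ is positively homogeneous, and it is convex by (2.6). Hence $\sigma$ is sublinear with $\sigma(0)=0$.

The vectors $k_\varepsilon^\pm=(u(t_0\mp\varepsilon)-p)/\varepsilon$ tend to $\pm z$, and $\psi_\varepsilon(k^\pm_\varepsilon)\to\pm\mu$. By (4.1), $\sigma(\pm z)\le\pm\mu$. Together with (4.3), this shows that $\mu=\|z\|^2$ and $\sigma(\pm z)=\pm\mu$. Subadditivity now gives hypothesis (1), and (4.2) gives hypothesis (2).

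To prove (3), fix $w,\tau,\eta$ and $F$. For each $y\in F\cup\{w\}$, choose $y_n\to y$ with $\psi_0(y_n)$ finite and tending to $\sigma(y)$. Denote the sequence chosen for $w$ by $w_n$. Then choose $\varepsilon_n\downarrow0$ so that $|\psi_{\varepsilon_n}(y_n)-\psi_0(y_n)|\le1/n$ for all these finitely many $y$. Put

$$w_n'=\frac{T_{\varepsilon_n\tau}(p+\varepsilon_nw_n)-p}{\varepsilon_n},\qquad\tau_n=\frac{e(\varepsilon_n\tau)}{\varepsilon_n}.$$

Then $\tau_n\to\tau$. By (2.4) and (4.1),

$$
N(w_n'-y_n)\le e^{\omega\varepsilon_n\tau}N(w_n-y_n)+\tau_n\big[\psi_{\varepsilon_n}(y_n)-\sigma(w_n')+\omega\varepsilon_nN(w_n')\big].\tag{4.4}
$$

The same inequality holds with $0$ in place of $y_n$. Together with (4.3), it shows that $w_n'$ and $\sigma(w_n')$ are bounded. Hence (4.4) gives

$$N(w_n'-y)-N(w-y)\le\tau\big(\sigma(y)-\sigma(w_n')\big)+o(1),\qquad y\in F,$$

and (3) holds with $w'=w_n'$ for large $n$.

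Finally, $D(\psi)-p\subseteq D(\sigma)$ by (4.1). Lemma 3.1 proves the assertion for $y\in D(\psi)$, and it extends to $C$ by continuity. □

We are ready to prove the splitting theorem.

**Theorem 4.3.** *Let $X$ be a real Banach space and let $\psi:X\to(-\infty,\infty]$ be proper and lower semicontinuous, with $C=\overline{D(\psi)}$ convex. Let $Y$ be the closed span of $C-C$, and write $Y=H\oplus_2Z$ with $H=H(Y)$. If $\psi$ has an EVI flow $(T_t)$ of some type $\omega\ge0$, then:*

1. *$T_tx-x\in H$ for all $x\in C$ and $t\ge0$;*
2. *$\psi(x)=\psi(y)$ whenever $x,y\in C$ and $x-y\in Z$.*

**Proof.** Let $u(t)=T_tx$. By Lemmas 4.1 and 4.2 and by (2.2), for almost every $t$ there is $z_t^*\in X^*$ such that

$$\frac d{dt}N(y-u(t))=(y-u(t),z_t^*)\qquad\text{for all }y\in C.$$

The right side is affine in $y$. Integrate over $[s,t]$ and let $s\to0$. We conclude that

$$
y\mapsto N(y-T_tx)-N(y-x)\quad\text{is affine on }C.\tag{4.5}
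$$

Fix $t>0$, $x\in C$ and $y_0,y_1\in C$. For $0<\varepsilon<1$, put

$$x_\varepsilon=(1-\varepsilon)x+\frac\varepsilon2(y_0+y_1),\qquad v=\frac\varepsilon2(y_1-y_0),\qquad d_\varepsilon=x_\varepsilon-T_tx_\varepsilon .$$

The points $x_\varepsilon\pm v$ and $x_\varepsilon-d_\varepsilon$ belong to $C$. By (4.5) at $x_\varepsilon$ and Lemma 3.2, $y_1-y_0$ and $d_\varepsilon$ form a Euclidean pair. Since $T_t$ is continuous, so do $y_1-y_0$ and $x-T_tx$. As $C$ is convex, the multiples of the vectors $y_1-y_0$ form a dense subspace of $Y$. This proves (1).

Now let $x\in C$ and $y\in D(\psi)$ with $x-y\in Z$. By (1),

$$N(T_tx-y)=N(T_tx-x)+N(x-y)\ge N(x-y).$$

So (2.4) gives $\psi(T_tx)\le\psi(y)+\omega N(x-y)$. Letting $t\to0$, we obtain $\psi(x)\le\psi(y)+\omega N(x-y)$. Apply this successively to $n$ equal pieces of the segment from $y$ to $x$:

$$\psi(x)\le\psi(y)+\frac\omega nN(x-y).$$

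Thus $\psi(x)\le\psi(y)$, and (2) follows by symmetry. □

**Corollary 4.4.** *Let $X=H\oplus_2Z$ with $H=H(X)$, and let $\psi$ be proper, lower semicontinuous and densely defined. Then $\psi$ has an EVI flow of type $\omega$ if and only if $\psi=\varphi\circ P$, where $\varphi+\omega N$ is convex on $H$. If such a function has a nonempty bounded sublevel set, then $X$ is a Hilbert space. On the spaces of Example 2.2, every such function is constant.*

**Proof.** Necessity follows from Theorem 4.3 and (2.6). Conversely, $\varphi=\psi|_H$ is lower semicontinuous and densely defined, so it has an EVI flow $(T_t^\varphi)$ of type $\omega$ on $H$ by the Hilbert space theory [4,2]. Since $\omega\ge0$, the maps $h+\zeta\mapsto T_t^\varphi h+\zeta$ form an EVI flow of $\psi$. The last two assertions follow because $\psi$ is invariant under translations by $Z$. □

**Remark 4.5.** The convexity of $C$ cannot be dropped. The set $\{(r,|r|):r\in\mathbb R\}\subseteq\ell_\infty^2$ is isometric to $\mathbb R$. The function equal to $r$ on it, and to $+\infty$ elsewhere, has the EVI flow $r\mapsto r-t$, although $H(\ell^2_\infty)=\{0\}$.

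## 5. Applications to accretive operators and optimization

In this section $X$ is smooth, and $\psi$ is proper, convex and lower semicontinuous. After a translation we assume $0\in D(\psi)$. As before, $C=\overline{D(\psi)}$, and $Y=H\oplus_2Z$ is the closed span of $C$, with $H=H(Y)$.

### 5.1. The operator $S_\psi$

**Lemma 5.1.** *If $S_\psi$ is m-accretive, then $J_\lambda x\to x$ as $\lambda\to0$ for every $x\in D(\psi)$, and $\psi$ has an EVI flow of type $0$.*

**Proof.** For $x\in X$ and $y\in D(\psi)$, (1.2) gives

$$
\lambda\big(\psi(J_\lambda x)-\psi(y)\big)\le\big(x-J_\lambda x,J(J_\lambda x-y)\big)\le N(x-y)-N(J_\lambda x-y).\tag{5.1}
$$

Take $y=x\in D(\psi)$. Then $\psi(J_\lambda x)\le\psi(x)$, and $J_\lambda x\to x$ because $\psi$ has a continuous affine minorant. Hence $\overline{D(S_\psi)}=C$.

By the Crandall–Liggett theorem [8], $T_tx=\lim_nJ_{t/n}^nx$ defines a semigroup on $C$ with continuous trajectories. Summing (5.1) along the iterates yields

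$$N(J_{t/n}^nx-y)-N(x-y)\le t\big(\psi(y)-\psi(J^n_{t/n}x)\big).$$

Lower semicontinuity now gives (2.4) with $\omega=0$. □

**Theorem 5.2.** *Let $X$ be smooth, and let $\psi$ be proper, convex and lower semicontinuous with $0\in D(\psi)$. Assume that $X$ is reflexive or that $Y=X$. Then $S_\psi$ is m-accretive if and only if both of the following hold:*

(a) *there are a proper, convex and lower semicontinuous function $\varphi$ on $H$ and a closed convex sunny nonexpansive retract $K$ of $Z$ such that*

$$\psi(h+\zeta)=\varphi(h)+I_K(\zeta),\qquad h\in H,\ \zeta\in Z;\tag{5.2}$$

(b) *there is a linear projection $\Pi$ of $X$ onto $Y$ with $\|\Pi\|\le1$.*

*The necessity of* (a), *and the sufficiency of* (a) *and* (b), *hold in every smooth Banach space.*

**Proof.** Suppose first that (5.2) holds with some closed convex $K$. By (2.3), varying one component at a time in (1.2), we have

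$$
S_\psi(h+\zeta)\cap Y=\partial\varphi(h)+S_{I_K}(\zeta),\tag{5.3}
$$

where the operators on the right are computed in $H$ and $Z$. Since $I+\partial\varphi$ is onto $H$ [4], the operator (5.3) is m-accretive in $Y$ exactly when $K$ is a sunny nonexpansive retract of $Z$.

*Sufficiency.* For $k\in Y$, the functional $\Pi^*Jk$ has norm at most $\|k\|$ and takes the value $\|k\|^2$ at $k$. So it equals $Jk$, that is,

$$
(x-\Pi x,Jk)=0,\qquad x\in X,\ k\in Y.\tag{5.4}
$$

Given $x\in X$, (a) and (5.3) provide $u$ with $\Pi x-u\in S_\psi(u)$. By (5.4), $x-u\in S_\psi(u)$.

*Necessity of* (a). If $x\in Y$ and $x-u\in S_\psi(u)$, then $u$ and $x-u$ belong to $Y$. So we may assume $X=Y$. For $a\in H$, put $\psi^a=\psi+\langle a,P\,\cdot\,\rangle$. By (2.3), $S_{\psi^a}=S_\psi+a$, which is m-accretive. By Lemma 5.1 and Theorem 4.3, $\psi^a$ has an EVI flow $(T^a_t)$ of type $0$ on $C$ that preserves the $Z$-component.

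Let $K=(I-P)C$. We claim that

$$
h_1+\zeta\in C\qquad\text{whenever }h_1+\zeta_1\in D(\psi)\text{ and }\zeta\in K,\tag{5.5}
$$

where $h_1\in H$ and $\zeta_1\in Z$. Let $h$ be the point nearest to $h_1$ in the nonempty closed convex set $C_\zeta=\{g\in H:g+\zeta\in C\}$. For $M>0$, take $a=M(h-h_1)$ and write $T_1^a(h+\zeta)=g+\zeta$. Since $g\in C_\zeta$, we have $\langle h-h_1,g-h_1\rangle\ge\|h-h_1\|^2$. So (2.4) for $\psi^a$, with $y=h_1+\zeta_1$, gives

$$M\|h-h_1\|^2\le N(h-h_1)+\psi(h_1+\zeta_1)-\big[N(g-h_1)+\psi(g+\zeta)\big].$$

The bracket is bounded below independently of $g$, because $\psi$ has a continuous affine minorant. Letting $M\to\infty$, we get $h=h_1$, which proves (5.5).

Taking $h_1=\zeta_1=0$ in (5.5) shows that $K=C\cap Z$. So $K$ is closed and convex, and it contains $0$. By (5.5) and Theorem 4.3(2), formula (5.2) holds with $\varphi=\psi|_H$. By (5.3), $K$ is a sunny nonexpansive retract of $Z$.

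*Necessity of* (b). This is trivial if $Y=X$, so let $X$ be reflexive. Fix $x\in X$ and consider the weakly compact sets

$$B(y)=\{p\in Y:\|p-y\|\le\|x-y\|\},\qquad y\in\operatorname{span}D(\psi).$$

Given $y_1,\dots,y_n$ in this span, convexity provides $x_0\in D(\psi)$ and $\varepsilon>0$ with $x_0+\varepsilon y_i\in D(\psi)$ for all $i$. Put $p_\lambda=(J_\lambda(x_0+\varepsilon x)-x_0)/\varepsilon\in Y$. By nonexpansiveness and Lemma 5.1,

$$\limsup_{\lambda\to0}\|p_\lambda-y_i\|\le\|x-y_i\|.$$

A weak cluster point of $p_\lambda$ therefore lies in every $B(y_i)$. By compactness and density, some $p\in Y$ satisfies $\|p-y\|\le\|x-y\|$ for all $y\in Y$.

Taking $y=p-k/s$, we get $\|k\|\le\|k+s(x-p)\|$ for $k\in Y$ and $s\ne0$. Hence $x-p$ belongs to the subspace

$$W=\{w\in X:(w,Jk)=0\text{ for all }k\in Y\}.$$

Thus $X=Y+W$. Since $\|k+w\|\ge\|k\|$ for $k\in Y$ and $w\in W$, the sum is direct and the projection onto $Y$ along $W$ has norm at most one. □

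**Corollary 5.3.** *Let $X$ be smooth, and let $\psi$ be proper, convex, lower semicontinuous and densely defined. Then $S_\psi$ is m-accretive if and only if $\psi=\psi\circ P$, where $P$ is the projection onto $H(X)$. In particular, if $S_\psi$ is m-accretive for one such $\psi$ whose set of minimum points is nonempty and bounded, then $X$ is a Hilbert space.*

**Proof.** Here $Y=X$, and density forces $K=Z$ in (5.2). The set of minimum points is then invariant under translations by $Z$. □

**Corollary 5.4.** *Let $X=L_p(\nu)$ with $1<p<\infty$ and $p\ne2$, and let $\psi$ be proper, convex and lower semicontinuous. Then $S_\psi$ is m-accretive if and only if $D(\psi)$ lies on a line, or $\psi$ is a constant plus the indicator of a sunny nonexpansive retract of $X$.*

**Proof.** If $\dim Y\le1$, then $H=Y$, and (b) holds by the Hahn–Banach theorem. So $S_\psi$ is m-accretive. Indicators are covered by (2.1).

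It remains to show that $\psi$ is constant on its domain if $\dim Y\ge2$ and $S_\psi$ is m-accretive. The range of a contractive projection on an $L_p$ space is isometric to an $L_p$ space [20]. So (b) and Example 2.2 give $H=\{0\}$, and the claim follows from (5.2). □

**Remark 5.5.** The m-accretivity of $S_\psi$ is strictly stronger than the existence of an EVI flow. In $\mathbb R\oplus_2\ell_4$, let $\psi(r,\zeta)=r$ on $\{0\le r\le1-\|\zeta\|\}$ and $\psi=+\infty$ elsewhere. Then $T_t(r,\zeta)=((r-t)^+,\zeta)$ is an EVI flow of $\psi$, but $\psi$ is not of the form (5.2).

### 5.2. The difference inclusion

We begin with a converse to the existence theory for (1.1).

**Lemma 5.6.** *Let $A$ be accretive in a smooth Banach space $X$, let $(f_i)$ be any sequence in $X$, and assume (1.3). Then (1.1) has at most one solution for each $x$. If it has a solution for every $x\in X$, then $A$ is m-accretive.*

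**Proof.** Let $(u_i)$ and $(\tilde u_i)$ be solutions, with possibly different initial values, and put $b_i=\|u_i-\tilde u_i\|$. Accretivity gives

$$b_{i+1}-b_i\ge\theta_i(b_i-b_{i-1}).$$

As in [10, Lemma 4.2], one positive increment would make $(b_i)$ unbounded, by (1.3). So $(b_i)$ is nonincreasing, which proves uniqueness.

Suppose that every $x$ admits a solution, and let $D$ be the set of all the resulting points $u_1$. Since $b_2\le b_1$, the formula $Bu_1=u_1-u_2+f_1$ defines an accretive, $2$-Lipschitz map on $D$. Extend it continuously to $\overline D$. The inclusion for $i=1$ reads

$$\theta_1(x-u_1)\in c_1Au_1+Bu_1 .$$

Therefore the accretive operator $A_1=c_1A+B$, with domain $D$, is m-accretive.

For $y\in X$ and $0<\lambda<\frac12$, the map $u\mapsto(I+\lambda A_1)^{-1}(y+\lambda Bu)$ is a strict contraction of $\overline D$ with values in $D$. Its fixed point satisfies $y\in u+\lambda c_1Au$. Hence $A$ is m-accretive. □

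**Theorem 5.7.** *Let $X$ be smooth, and let $\psi$ be proper, convex and lower semicontinuous with $0\in D(\psi)$. Assume that $X$ is reflexive or $Y=X$, that $\psi$ attains its minimum, and that (1.3) holds. Then the following are equivalent:*

1. *problem (1.1), with $A=S_\psi$ and $f_i=0$, has a solution for every $x\in X$;*
2. *$S_\psi$ is m-accretive;*
3. *conditions* (a) *and* (b) *of Theorem 5.2 hold.*

*In this case, write $\Pi x=h_0+\zeta_0$ with $h_0\in H$ and $\zeta_0\in Z$, and let $Q$ be the sunny nonexpansive retraction of $Z$ onto $K$. The solution is*

$$u_i=h_i+Q\zeta_0,\qquad i\ge1,\tag{5.6}$$

*where $(h_i)$ solves (1.1) in the Hilbert space $H$, with $A=\partial\varphi$, $f_i=0$ and initial value $h_0$.*

**Proof.** Lemma 5.6 shows that (1) implies (2), and Theorem 5.2 shows that (2) implies (3).

Assume (3). Then $\varphi$ attains its minimum, so $(h_i)$ exists by Lemma 2.5. Define $u_0=x$, and $u_i$ by (5.6). For $i\ge2$ the inclusion in (1.1) follows from (5.3). For $i=1$ its left side contains the additional term

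$$\theta_1(\zeta_0-Q\zeta_0)+\theta_1(x-\Pi x).$$

By (2.1), (2.3) and (5.4), this term has nonnegative pairing with $J(u_1-y)$ for every $y\in D(\psi)$. So the inclusion holds for $i=1$ as well. Uniqueness follows from Lemma 5.6. □

For real-valued functions, solvability for every initial value can thus replace uniform convexity and Opial's condition in the minimization theorems of [10].

**Corollary 5.8.** (cf. [10, Theorems 5.2 and 5.3]) *Let $X$ be smooth, and let $\psi:X\to\mathbb R$ be convex and lower semicontinuous and attain its minimum. Assume (1.3), and suppose that (1.1), with $A=S_\psi$ and $f_i=0$, is solvable for every $x\in X$. Suppose further that either*

- *$0<\theta_i<1$ for all $i$, and $\Gamma_n:=\sum_{i=1}^nic_i\to\infty$; or*
- *$\theta_i\ge1$ for all $i$, and $\Gamma_n:=\sum_{i=1}^nic_i/(\theta_1\cdots\theta_i)\to\infty$.*

*Then every solution converges weakly to a minimum point of $\psi$, and $\Gamma_n(\psi(u_n)-\min\psi)\to0$.*

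**Proof.** Here $Y=X$ and $K=Z$. By Theorem 5.7, $u_i=h_i+(I-P)x$ and $\psi(u_i)=\varphi(h_i)$. The cited theorems give these conclusions, under the stated conditions on the coefficients, in every smooth uniformly convex space with Opial's condition. Apply them to $(h_i)$ in $H$. □

**Remark 5.9.** Solvability for some initial values does not force a splitting. If $\psi=\|\cdot\|$, then $S_\psi(0)$ is the closed unit ball, and $x,0,0,\dots$ solves (1.1) with $f_i=0$ whenever $\theta_1\|x\|\le c_1$. Under (1.3), however, Theorem 5.7 shows that this problem is solvable for every $x$ only if $X$ is a Hilbert space.
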